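# Adversarial Robustness of Linear Sketches in Row Arrival Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

When the rows of a matrix $A$ arrive in a stream, a linear sketch $SA$ can draw each column of $S$ after the corresponding row has arrived. We ask how large and how dense such a sketch must be if an adversary chooses the rows adaptively. For dimension $d$, condition number $\kappa$ and $r$ rounds of adaptivity, we show that a $(1\pm\varepsilon)$ spectral approximation takes
$$\Theta(D/\varepsilon^2)\text{ rows},\qquad D=d\cdot\min\{r,\log\kappa\}.$$
The upper bound is attained by the standard SparseStack sketch with $O(\varepsilon^{-1}\log D)$ nonzeros per column. It holds for streams of any length, against an adversary who sees all past randomness. The case $r=1$ is the recently proved Nelson–Nguyen conjecture, with polynomially small failure probability. The lower bound holds for every distribution of $S$. Our main tool is an operator norm bound for self-normalized matrix martingales with sparse noise that loses no logarithmic factor.

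## 1 Introduction

A tall matrix is usually compressed either by sampling its rows or by multiplying it by a random matrix $S$ that does not depend on the data. Braverman, Hassidim, Matias, Schain, Silwal and Zhou [BHM+21] showed that row sampling survives an adversary who picks each row after seeing the earlier outputs. They attributed this to the new coin tossed for each row, and contrasted it with sketching, where the randomness is fixed in advance. One of their experiments defeats a random sign matrix by streaming a matrix whose columns lie in its kernel.

That attack uses columns of $S$ that the algorithm has not yet needed. If $A_t$ has rows $a_1,\dots,a_t\in\mathbb R^d$, then its sketch is
$$M_t=\sum_{i\le t}s_ia_i^\top\in\mathbb R^{m\times d}.$$
The column $s_t$ is used only once, so it can be as fresh as a sampler's coin. This suggests a question.

> *How many rows, and how many nonzeros per column, does a linear sketch need when the adversary knows only the columns that have already been used?*

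We study the following game. The algorithm is a distribution over matrices $S$ with $m$ rows. There are at most $r$ rounds, and in each round:

1. The adversary sends a batch of rows, which may depend on everything revealed so far.
2. The algorithm adds $s_ta_t^\top$ to the sketch for each row $a_t$ of the batch.
3. The current sketch $M_t$ and the columns used so far are revealed.

The adversary wins if some revealed sketch violates
$$(1-\varepsilon)A_t^\top A_t\preceq M_t^\top M_t\preceq(1+\varepsilon)A_t^\top A_t.\tag{1}$$
The stream must have online condition number at most $\kappa$: all nonzero singular values of all prefixes lie within a factor $\kappa$ of each other. The model of [BHM+21] has batches of one row and $r=\infty$. The case $r=1$ asks for an oblivious subspace embedding.

**Related Works.** The sampling bounds of [BHM+21] were improved in [JPW23, KS25]. Goranci et al. [GKP+26] then proved that online leverage score sampling is robust with $O(d\varepsilon^{-2}\log n\log\kappa)$ rows on streams of length $n$. The known general attacks on linear sketches, such as [HW13, CS26], apply one matrix to many inputs and so do not apply to our game.

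The closest positive results come from linear bandits. Janz, Litvak and Szepesvári [JLS24] and Li, Xu, Wang and Luo [LXWL25] show that dense random columns of dimension $O(d\log n)$ track the regularized covariance of bounded adaptive rows up to a constant factor. Both take a union bound over a net. This needs columns that are $O(m^{-1/2})$-subgaussian, which sparse columns are not.

For a fixed matrix, Nelson and Nguyen [NN13] conjectured that $O(d/\varepsilon^2)$ rows and $O(\varepsilon^{-1}\log d)$ nonzeros per column suffice. They showed that this number of rows is necessary [NN14]. After a long line of work, including [CDD25, Tro26, Tik26], Heidary [Hei26] proved the conjecture for SparseStack, the block construction of Kane and Nelson [KN14].

### 1.1 Our Contributions

We determine the number of rows up to a constant factor, and attain it with the Nelson–Nguyen sparsity. Figure 1 compares our bounds with earlier ones.

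| Method | Adaptive input | Rows | Nonzeros per column |
|---|---|---|---|
| Leverage score sampling [GKP+26] | yes | $O(d\varepsilon^{-2}\log n\log\kappa)$ | data-dependent sampler |
| Dense sketch, constant distortion [JLS24, LXWL25] | yes | $O(d\log n)$ | $m$ |
| SparseStack [Hei26] | no | $O(d/\varepsilon^2)$ | $O(\varepsilon^{-1}\log d)$ |
| SparseStack (Theorem 1.1) | yes | $O(D/\varepsilon^2)$ | $O(\varepsilon^{-1}\log D)$ |
| Any linear sketch (Theorem 1.2) | yes | $\Omega(D/\varepsilon^2)$ | any |

*Figure 1: Spectral approximation in row arrival streams, with $D=d\min\{r,\log\kappa\}$.*

**Theorem 1.1 (Sparse sketches are adversarially robust).** *For every $c\ge1$ there is $C$ with the following property. Let $d\ge2$, $\kappa\ge3$, $\varepsilon\in(0,1)$ and $D=d\min\{r,\log\kappa\}$. Against SparseStack with $m\ge CD/\varepsilon^2$ rows and $\zeta\ge C\varepsilon^{-1}\log D$ nonzeros per column, every adversary wins with probability at most $D^{-c}$.*

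A row $a$ is processed in $O(\zeta\,\mathrm{nnz}(a))$ operations in the worst case, and no parameter depends on the length of the stream. The proof does not use [Hei26]. That paper treats all failure probabilities, whereas we treat polynomially small ones. Our constants are large and we have not optimized them.

**Theorem 1.2 (Every linear sketch pays for adaptivity).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $d\ge3$, $r\ge2$, $\kappa\ge2^7$, $\varepsilon\le1/10$, $D=d\min\{r,\log\kappa\}$ and $n\ge C_0D(\varepsilon^{-2}+\log D)$. For every distribution of $S\in\mathbb R^{m\times n}$ with $m\le c_0D/\varepsilon^2$, some adversary wins with probability at least $1/2$. This adversary observes only the matrices $M_t^\top M_t$.*

The columns of $S$ may be dense and arbitrarily dependent here. Thus the cost grows linearly in the number of rounds until it saturates at $\log\kappa$ rounds.

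Our upper bound depends on the input only through a log-determinant, so it also gives low-rank approximation with a number of rows independent of $d$.

**Theorem 1.3 (Low-rank approximation).** *Let $k\ge2$, $\kappa\ge3$ and $D=k\log\kappa$, and choose $m,\zeta$ as in Theorem 1.1 with a sufficiently large $C$. Let $\Delta_t$ be the squared Frobenius distance from $A_t$ to the matrices of rank $k$. Against any adversary, with probability at least $1-D^{-c}$, the following holds at every time with $\Delta_t\ge1$ and $\|A_t\|_F\le\kappa$. The projection $P$ onto the top $k$ right singular vectors of $M_t$ satisfies $\|A_t-A_tP\|_F^2\le(1+\varepsilon)\Delta_t$.*

**Fresh vs Known Randomness.** Taking $\zeta=m$ in Theorem 1.1 gives the sign matrix attacked in [BHM+21]. If the adversary sees that matrix even one column ahead, it wins in $2m$ steps with $d=1$, by sending the sign of the first entry of $s_t$. Without lookahead, the sketch needs a factor $\log n$ fewer rows than the sampling bound of [GKP+26]. In this model, robustness comes from fresh randomness, which both methods can have.

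The advantages of the sketch are linearity and update time. Sampling returns actual rows, and less memory suffices if one stores $A_t^\top A_t$ or runs Frequent Directions [GLPW16].

## 2 Self-Normalized Matrix Martingales

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\log$ for the natural logarithm. Throughout, $(\mathcal F_t)$ is a filtration and $a_t$ is $\mathcal F_{t-1}$-measurable. For a fixed $\lambda>0$, put
$$V_t=\lambda I+A_t^\top A_t,\qquad \tau_t=a_t^\top V_t^{-1}a_t,\qquad D_t=\log\det(V_t/\lambda).$$
Then $D_t-D_{t-1}=-\log(1-\tau_t)\ge\tau_t$. Given $\mathcal F_t$-measurable vectors $v_t$, we write $Z_t=\sum_{i\le t}v_ia_i^\top$. In this section, $D\ge e^{100}$ is an arbitrary parameter.

**Definition 2.1 (Spread vectors).** A random vector $w$ is *$\gamma$-spread* if it is a finite sum of independent symmetric vectors $\xi_j$ and, with $\Gamma=\mathbb Eww^\top$,
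$$\operatorname{tr}\Gamma\le\gamma,\qquad\|\Gamma\|\le\gamma/D,\qquad|\xi_j|^2\le\gamma/\log D\ \text{ almost surely}.$$

**Theorem 2.2.** *For every $c\ge1$ there is $C$ with the following property. Suppose each $V_{t-1}^{-1/2}v_t$ is $\gamma$-spread conditionally on $\mathcal F_{t-1}$. Then with probability at least $1-D^{-c}$,*
$$\|V_t^{-1/2}Z_tV_t^{-1/2}\|\le C\sqrt\gamma\qquad\text{for all $t$ with }D_t\le D.$$

A matrix Freedman inequality would lose at least a factor $\sqrt{\log D}$ here. To avoid this, we use the fact that each step shrinks the direction in which it adds noise.

**Lemma 2.3 (Update rule).** *There is an $\mathcal F_{t-1}$-measurable vector $y$ with $yy^\top\preceq Z_{t-1}V_{t-1}^{-1}Z_{t-1}^\top$ such that*
$$Z_tV_t^{-1}Z_t^\top=Z_{t-1}V_{t-1}^{-1}Z_{t-1}^\top-yy^\top+xx^\top,\qquad x=\sqrt{1-\tau_t}\,y+\sqrt{\tau_t}\,v_t.$$

Let $p=\lfloor\frac1{10}\log D\rfloor$, so that $p\ge10$ and $e^{10p}\le D\le e^{20p}$. For $W\succeq0$, define
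$$f(\mu)=\sum_{k=1}^p\frac{\mu^k}{k}+\mu^p,\qquad\Phi(W)=\min_{\ell\ge1}\Big\{\log\ell+\frac1D\operatorname{tr}f(W/\ell)\Big\}.$$

**Lemma 2.4 (Drift of the potential).** *There is an absolute constant $\beta>0$ with the following property. Let $B\succeq0$, $y\in\mathbb R^d$, $\tau\in[0,1)$, and $x=\sqrt{1-\tau}\,y+\sqrt\tau\,w$, where $w$ is $\beta$-spread. Then*
$$\mathbb E\,e^{p\Phi(B+xx^\top)}\le(1+p\tau/D)\,e^{p\Phi(B+yy^\top)}.$$

The potential descends from the barrier method [BSS12], its use for random vectors [SV13], and its variational form [ALO15]. The sum in $f$ is a truncation of the barrier $-\log(1-\mu)$. Sparse noise can push a few eigenvalues across a barrier. The truncation tolerates this, while limiting the overshoot to a factor $D^{1/p}=O(1)$. As in [GKP+26], we treat the change of normalization as a contraction. The proofs are in Appendix A.

## 3 Adversarial Robustness of Sparse Embeddings and Applications

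We analyze the usual sketch without modification. We assume that $\zeta$ divides $m$ and that $s_t$ is independent of $\mathcal F_{t-1}$.

> **Algorithm 1: SparseStack [KN14] on a row stream**
>
> 1. Split $\{1,\dots,m\}$ into $\zeta$ equal blocks and set $M_0=0$.
> 2. When $a_t$ arrives, choose an independent uniform position in each block. Let $s_t$ have independent uniform entries $\pm\zeta^{-1/2}$ in these positions, and zeros elsewhere.
> 3. Set $M_t=M_{t-1}+s_ta_t^\top$.

Theorems 1.1 and 1.3 both follow from the next statement.

**Theorem 3.1 (Adversarially robust ridge embedding).** *For every $c\ge1$ there is $C$ with the following property. Let $\lambda>0$, $D\ge2$, $\varepsilon\in(0,1)$, $m\ge CD/\varepsilon^2$ and $\zeta\ge C\varepsilon^{-1}\log D$. With probability at least $1-D^{-c}$, Algorithm 1 satisfies*
$$-\varepsilon V_t\preceq M_t^\top M_t-A_t^\top A_t\preceq\varepsilon V_t\qquad\text{for all $t$ with }D_t\le D.\tag{2}$$

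Since $|s_t|=1$, the error of the sketch is
$$M_t^\top M_t-A_t^\top A_t=Z_t+Z_t^\top,\qquad\text{where }v_t=M_{t-1}^\top s_t.\tag{3}$$
The vector $v_t$ is a signed sum of $\zeta$ random rows of the sketch. To apply Theorem 2.2, we must show that the adversary cannot make any row heavy. We use the following variant of the self-normalized bound of [APS11].

**Lemma 3.2.** *Suppose $D_t\le D$ for all $t$. Let the vectors $v_t$, of any dimension, be conditionally symmetric, with $|v_t|\le1$ and $\mathbb E[|v_t|^2\mid\mathcal F_{t-1}]\le\theta$. Put $R_t=\|Z_tV_t^{-1/2}\|_F^2$. For $K\ge1$ and $\pi=(e^{\theta D}-1)/(e^{K/2}-1)$,*
$$\Pr[\sup_tR_t>K]\le\pi,\qquad\Pr[\sup_tR_t>9K]\le\pi^2.$$

The proofs are in Appendix B.

## 4 An Attack on Every Linear Sketch

The attack keeps a random test vector in the first column of $A$. Each batch offers $d-2$ new random directions. The adversary finds the combination of them whose inner product with the test vector is most distorted, and records it using the second column. Doubling the scale then frees the last $d-2$ columns for reuse. In $J$ batches, the adversary therefore searches a space of dimension $(d-2)J$.

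Geometrically growing batches also appear in the sampling lower bound of [CMP16]. Zooming in on a bad query appears in the attack of [BY20] on uniform sampling, and [CQRZ26] rules out scale-free self-normalized bounds for adaptive data.

Let $k=d-2$, and let $\Pi\in\mathbb R^{d\times k}$ have columns $e_3,\dots,e_d$. Set
$$J=\min\{r-1,\lfloor\log_2\kappa\rfloor-6\},\qquad b=\lceil C_1(d/\varepsilon^2+\log J)\rceil$$
for a large absolute constant $C_1$.

> **Algorithm 2: The adversary**
>
> 1. Send $I_d$ as batch $0$ and set $\mu_0=0\in\mathbb R^k$.
> 2. For $j=1,\dots,J$:
>    - Draw $g_j\in\mathbb R^b$ with independent $N(0,\frac1{bJ})$ entries and $U_j\in\mathbb R^{b\times k}$ with independent $N(0,\frac1b)$ entries.
>    - Send the batch $[\,g_j,\ -2^jU_j\mu_{j-1},\ 2^jU_j\,]$.
>    - Let $E_j$ be the current error $M_t^\top M_t-A_t^\top A_t$. Set $h_j=2^{-j}\varepsilon^{-1}\Pi^\top E_je_1$ and $\mu_j=\mu_{j-1}+2^{-j}h_j$.

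Call batch $j\ge1$ *regular* if $0.9\le J|g_j|^2\le3$ and $\|U_j\|\le2$. The actual adversary halts once it has won, or when it is about to send an irregular batch. For the analysis, we let Algorithm 2 run to the end.

Let $\mathcal G$ be the event that batches $1,\dots,J$ are regular and (1) holds after each of the batches $0,\dots,J$. Put $P_j=\sum_{i=1}^j|h_i|^2$. The next two lemmas hold for every fixed $S$ under the hypotheses of Theorem 1.2.

**Lemma 4.1 (Errors accumulate).** $\Pr[\mathcal G\text{ and }P_J\ge10^6]\le0.1$.

**Lemma 4.2 (Small sketches leak errors).** $\Pr[\mathcal G\text{ and }P_J<10^6]\le0.2$.

Appendix C proves both lemmas and deduces Theorem 1.2.

## A Missing Proofs from Section 2

In this appendix, $C$ denotes absolute constants that may change from line to line. We use Ville's inequality: a nonnegative supermartingale started at $a$ ever reaches $x$ with probability at most $a/x$. We also use two published results.

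**Theorem A.1** ([BLM13, Theorem 6.10]). *If $F$ is convex and $L$-Lipschitz and $\sigma$ is a vector of independent uniform signs, then $\Pr[F(\sigma)>\mathbb EF+x]\le e^{-x^2/(8L^2)}$ for $x>0$.*

**Theorem A.2** ([Tro15, Theorem 7.2.1]). *Let $Y$ be a sum of independent positive semidefinite matrices of norm at most $u$, and let $\Gamma=\mathbb EY\neq0$. For $x\ge\|\Gamma\|+u$,*
$$\Pr[\|Y\|\ge x]\le\frac{2\operatorname{tr}\Gamma}{\|\Gamma\|}\Big(\frac{e\|\Gamma\|}{x}\Big)^{x/u}.$$

**Proof of Lemma 2.3.** If $a_t=0$, take $y=0$. Otherwise write $Z=Z_{t-1}$ and $V=V_{t-1}$, and drop the index from $a_t,v_t,\tau_t$. Put $\alpha=a^\top V^{-1}a$ and $y=ZV^{-1}a/\sqrt\alpha$. Cauchy–Schwarz gives $yy^\top\preceq ZV^{-1}Z^\top$. The Sherman–Morrison formula gives
$$V_t^{-1}=V^{-1}-\frac{V^{-1}aa^\top V^{-1}}{1+\alpha},\qquad V_t^{-1}a=\frac{V^{-1}a}{1+\alpha},\qquad\tau=\frac\alpha{1+\alpha}.$$
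Hence
$$Z_tV_t^{-1}Z_t^\top=ZV^{-1}Z^\top-\tau yy^\top+\sqrt{\tau(1-\tau)}\,(yv^\top+vy^\top)+\tau vv^\top,$$
which is the claim. $\square$

### A.1 Power Series

For formal series $H=\sum_{i\ge0}H_iz^i$ and $Q=\sum_{k\ge0}q_kz^{k+1}$, define
$$\mathcal L(H)=H_0+\dots+H_p+pH_p,\qquad\Psi(Q)=\mathcal L\big(-\log(1-Q)\big).$$
Then $\Psi(Q)$ is a polynomial in the $q_k$ with nonnegative coefficients. Each of its monomials $q_{k_1}\cdots q_{k_l}$ satisfies $\sum_i(k_i+1)\le p$.

For a fixed $B\succeq0$, put
$$q_k(x)=x^\top B^kx,\qquad Q_x=\sum_{k\ge0}q_k(x)z^{k+1},\qquad\psi(x)=\operatorname{tr}f(B+xx^\top)-\operatorname{tr}f(B).$$
We have $\operatorname{tr}f(B)=\mathcal L(-\log\det(I-zB))$ and $\det(I-zB-zxx^\top)=(1-Q_x)\det(I-zB)$. Therefore
$$\psi(x)=\Psi(Q_x).$$
The function $\psi$ is convex, because $\operatorname{tr}(B+xx^\top)^k$ is the $2k$-th power of the Schatten $2k$-norm of $[B^{1/2},x]$.

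A *moment series* is a series $\int\frac z{1-\mu z}\,d\nu(\mu)$, where $\nu$ is a finitely supported nonnegative measure on $[0,\infty)$. By the spectral theorem, these are exactly the series $Q_x$, over all $B\succeq0$ and $x$. Their coefficients of $z,z^2,\dots$ form a nonnegative convex sequence.

**Lemma A.3.** *Let $Q,N$ be moment series with $\mathcal L(N/z)\le1/7$. For $0\le\theta\le1/2$,*
$$\Psi((1-\theta)Q+\theta N)\le\Psi(Q)+2\theta.$$

**Proof.** Let $Q^{(s)}=e^{-s}Q+(1-e^{-s})N$ and $H=1/(1-Q^{(s)})$. Then
$$\frac d{ds}\Psi(Q^{(s)})=\mathcal L\big((N-Q^{(s)})H\big)=\mathcal L(NH)-\mathcal L(H)+1.$$
Write $Q^{(s)}=z\tilde x^\top(I-z\tilde B)^{-1}\tilde x$ with $\tilde B\succeq0$. By Sherman–Morrison, $H-1=z\tilde x^\top(I-z\tilde B-z\tilde x\tilde x^\top)^{-1}\tilde x$. So $H-1$ is a moment series, and the sequence $H_1,\dots,H_p$ is convex.

Let $(p-1)/2\le i\le p$. By convexity, either $H_i\le H_p$, or $H_l\ge H_i$ for all $1\le l\le i$. In both cases $pH_i\le3\mathcal L(H)$. Writing $N/z=\sum_kN_kz^k$, we get $pN_i\le3\mathcal L(N/z)$ in the same way. If $i+k=p-1$, then one of $i,k$ is at least $(p-1)/2$. Hence
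$$\mathcal L(NH)=\sum_{i+k\le p-1}H_iN_k+p\sum_{i+k=p-1}H_iN_k\le7\mathcal L(H)\mathcal L(N/z)\le\mathcal L(H).$$
So the derivative is at most $1$. Integrate up to $s=-\log(1-\theta)\le2\theta$. $\square$

**Lemma A.4.** *Let $X=\sum_kX_kz^{k+1}$ have random nonnegative coefficients. Suppose that $\mathbb E\prod_{i=1}^lX_{k_i}\le l!\,(\alpha/p)^l$ whenever $\sum_i(k_i+1)\le p$. Then for every deterministic $Q$ with nonnegative coefficients,*
$$\mathbb E\Psi(Q+X)\le\Psi(Q+2\alpha z).$$

**Proof.** The series $H=1/(1-Q)$ has nonnegative coefficients, and
$$\Psi(Q+X)-\Psi(Q)=\sum_{l\ge1}\frac1l\mathcal L(H^lX^l).$$
It suffices to show $\mathbb E\mathcal L(z^iX^l)\le\mathcal L(z^i(2\alpha z)^l)$ for $i\ge0$ and $l\ge1$. Both sides vanish if $i+l>p$. Otherwise the right side is at least $(2\alpha)^l$. An integer $j$ has $\binom{j-1}{l-1}$ compositions into $l$ positive parts, so the left side is at most
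$$\Big[\binom pl+p\binom{p-1}{l-1}\Big]\,l!\,\Big(\frac\alpha p\Big)^l\le(1+l)\alpha^l\le(2\alpha)^l.\qquad\square$$

### A.2 Moments of Spread Vectors

In this subsection, $w$ is $\beta$-spread with covariance $\Gamma$, and $u=\beta/p$. The constants $C$ do not depend on $\beta$. By symmetry, we may write $w=\sum_j\sigma_j\xi_j$ with additional independent signs $\sigma_j$. Note that $|\xi_j|^2\le u$.

**Lemma A.5.** *Let $\|T\|\le1$ and $\theta=\operatorname{tr}(T\Gamma T^\top)$. Let $w'$ be the sum of any fixed subset of the terms $\sigma_j\xi_j$. For $1\le l\le p$,*
$$\big\|(|Tw'|-2\sqrt\theta)_+\big\|_{L_{4l}}\le C\sqrt{lu}.$$

**Proof.** We may assume $\Gamma\ne0$. Let $Y=\sum_j\xi_j\xi_j^\top$ and $\Theta=\sum_j|T\xi_j|^2$. Given the $\xi_j$, the function $\sigma\mapsto|Tw'|$ is convex and $\|Y\|^{1/2}$-Lipschitz, with mean at most $\sqrt\Theta$. Theorem A.1 gives
$$\big\|(|Tw'|-\sqrt\Theta)_+\big\|_{L_{4l}}\le C\sqrt l\,\big(\mathbb E\|Y\|^{2l}\big)^{1/(4l)}.$$
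We have $\operatorname{tr}\Gamma/u\le p$ and $\|\Gamma\|/u\le p/D\le e^{-9p}$. For $s\ge3$, Theorem A.2 gives
$$\Pr[\|Y\|\ge su]\le2p\,(p/D)^{s-1}\le e^{-ps}.$$
Integrating this tail yields $\mathbb E\|Y\|^{2p}\le(5u)^{2p}$.

Finally, $\mathbb Ee^{\Theta/u}\le e^{(e-1)\theta/u}$, so $\Pr[\Theta\ge2\theta+su]\le e^{-s}$. Hence $\|(\sqrt\Theta-2\sqrt\theta)_+\|_{L_{4l}}\le C\sqrt{lu}$. The triangle inequality finishes the proof. $\square$

**Lemma A.6.** *Suppose $\operatorname{tr}(Bf'(B))\le D$, and let $X_k=(q_k(w)-8\operatorname{tr}(\Gamma B^k))_+$. Whenever $\sum_{i=1}^l(k_i+1)\le p$,*
$$\mathbb E\prod_{i=1}^lX_{k_i}\le l!\,(Cu)^l.$$

**Proof.** The hypothesis gives $\operatorname{tr}B^p\le D/p$, so $\operatorname{tr}(\Gamma B^p)\le u$. Let $P$ be the spectral projection of $B$ onto $(1,\infty)$. Then $\operatorname{tr}(P\Gamma P)\le u$. Put
$$T_k=B^{k/2}(I-P),\qquad\theta_k=\operatorname{tr}(T_k\Gamma T_k)\le\operatorname{tr}(\Gamma B^k),$$
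$$\phi_k(w)=\sqrt u+(|T_kw|-2\sqrt{\theta_k})_++|Pw|,\qquad R=1+q_p(w)/u.$$
The function $\phi_k$ is $2$-Lipschitz. By Lemma A.5, $\|\phi_k(w')\|_{L_{4l}}\le C\sqrt{lu}$ for every partial sum $w'$.

Split $q_k(w)=|T_kw|^2+w^\top B^kPw$. The first term is at most $8\theta_k+2\phi_k(w)^2$. By Hölder's inequality and $u\le\phi_k^2$, the second is at most
$$|Pw|^{2(1-k/p)}q_p(w)^{k/p}\le\phi_k(w)^2R^{k/p}.$$
So $X_k\le3\phi_k(w)^2R^{k/p}$. Since $\sum_ik_i\le p$, the AM–GM inequality gives
$$\prod_iX_{k_i}\le\frac{3^l}l\sum_iR\,\phi_{k_i}(w)^{2l}.$$

Fix $\phi=\phi_{k_i}$. We know that $\mathbb E\phi(w)^{2l}\le(Clu)^l$, so it remains to bound $\mathbb E[q_p(w)\phi(w)^{2l}]$. Expanding the square gives $\mathbb E_\sigma q_p(w)^2\le3(\sum_jq_p(\xi_j))^2$. By Cauchy–Schwarz over the signs alone,
$$\mathbb E[q_p(w)\phi(w)^{2l}]\le\sqrt3\sum_j\mathbb E\Big[q_p(\xi_j)\big(\mathbb E_\sigma\phi(w)^{4l}\big)^{1/2}\Big].$$
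In the $j$-th term, use $\phi(w)\le\phi(w-\sigma_j\xi_j)+2\sqrt u$, whose right side is independent of $\xi_j$. By Jensen's inequality, that term is at most $(Clu)^l\,\mathbb Eq_p(\xi_j)$. Also $\sum_j\mathbb Eq_p(\xi_j)=\operatorname{tr}(\Gamma B^p)\le u$. Thus $\mathbb E[R\,\phi(w)^{2l}]\le(Clu)^l$, and $l^l\le e^l\,l!$ gives the claim. $\square$

### A.3 The Drift of the Potential

Fix $\eta=e^{-10}$. The next lemma shows that the noise gives back only a small part of what the shrinking gains.

**Lemma A.7.** *There is an absolute constant $\beta\in(0,\eta]$ with the following property. Suppose $\operatorname{tr}(Bf'(B))\le D$, $\tau\in[0,1)$, and $w$ is $\beta$-spread. Put $y'=\sqrt{1-\tau}\,y$ and $G=\psi(y)-\psi(y')$. Then*
$$\mathbb E\psi(y'+\sqrt\tau\,w)\le\psi(y')+2\eta G+3\eta\tau.$$

**Proof.** As $w$ is symmetric, we may study $x=y'+\sigma\sqrt\tau\,w$ for one more independent sign $\sigma$. Let $\rho_k=(y^\top B^kw)^2/q_k(y)$, with $\rho_k=0$ if $q_k(y)=0$. Then $\rho_k\le q_k(w)$ and $\mathbb E\rho_k\le\|\Gamma\|\,\|B\|^k$.

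Call $w$ *typical* if $\rho_k\le u/(4p)$ whenever $k+1<p/2$. For these $k$ we have $\|B\|^k\le\sqrt D$. By Markov's inequality,
$$\Pr[w\text{ is not typical}]\le2p^3D^{-1/2}\le\eta\,8^{-p}.\tag{4}$$

*Typical $w$.* For $|h|\le1$ and $s\ge1$,
$$\|1+\sigma h\|_{L_s}\le\min\{2,e^{sh^2/2}\}\le1+sh^2.$$
Apply this to $q_k(x)=q_k(y')+\tau q_k(w)+2\sigma\sqrt\tau\,y'^\top B^kw$, with $s=p/(k+1)$. We obtain
$$\|q_k(x)\|_{L_s(\sigma)}\le q_k(y')+\tau q_k(w)+4s\tau\rho_k\le q_k(y')+\tau(9q_k(w)+u).$$
The last step uses $\rho_k\le q_k(w)$ if $s\le2$, and typicality if $s>2$. Now apply Hölder's inequality with these exponents to each monomial of $\Psi$. This gives
$$\mathbb E_\sigma\psi(x)\le\Psi(Q_{y'}+\tau N_w),\qquad N_w=9Q_w+\frac{uz}{1-z}.\tag{5}$$

*Arbitrary $w$.* Hold $y'$ fixed and expand $\mathbb E_\sigma\psi(x)-\psi(y')$ in powers of $\sqrt\tau$. Only positive even powers survive, and each of them is at most $\tau$. Since $2|y'^\top B^kw|\le q_k(y)+q_k(w)$, the difference is at most $\tau\Psi(2Q_y+2Q_w)$.

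For the matrix $B\oplus B$, the series $2Q_y+2Q_w$ belongs to the midpoint of the vectors $(\sqrt8\,y,0)$ and $(0,\sqrt8\,w)$. By convexity, $\Psi(2Q_y+2Q_w)\le\frac12\Psi(8Q_y)+\frac12\Psi(8Q_w)$. Hence
$$\mathbb E_\sigma\psi(x)\le\psi(y')+\tau8^p\psi(y)+\frac\tau2\Psi(N_w).\tag{6}$$
We use (5) for typical $w$ and (6) otherwise. With (4) and $\psi(y')\le\Psi(Q_{y'}+\tau N_w)$, this gives
$$\mathbb E\psi(x)\le\mathbb E\Psi(Q_{y'}+\tau N_w)+\eta\tau\psi(y)+\frac\tau2\mathbb E\Psi(N_w).\tag{7}$$

*Averaging over $w$.* By Lemmas A.4 and A.6, each expectation on the right of (7) is at most its value with $N_w$ replaced by the deterministic moment series
$$N=72\sum_{k\ge0}\operatorname{tr}(\Gamma B^k)z^{k+1}+\frac{uz}{1-z}+C\beta z.$$
Since $\mathcal L(1/(1-\mu z))=1+\mu f'(\mu)$,
$$\mathcal L(N/z)=72\operatorname{tr}\big(\Gamma(I+Bf'(B))\big)+(2p+1)u+C\beta\le(147+C)\beta.$$
Choose $\beta$ so that this is at most $\eta/7$. Lemma A.3 then applies to $N/\eta$. Taking $Q=0$ and $\theta=\eta$ gives $\Psi(N)\le2\eta$. Taking $\theta=\eta\tau$ gives
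$$\Psi(Q_{y'}+\tau N)\le\Psi\Big(\frac{1-\tau}{1-\eta\tau}\,Q_y\Big)+2\eta\tau.$$

The function $s\mapsto\Psi(sQ_y)$ is convex and nondecreasing on $[0,\infty)$, and vanishes at $0$. Since $\frac{1-\tau}{1-\eta\tau}\le(1-\tau)+\eta\tau$, the first term on the right is at most $\psi(y')+\eta G$. The same properties give $\tau\psi(y)\le G$. Substituting in (7) proves the lemma. $\square$

**Proof of Lemma 2.4.** Put $W=B+yy^\top$, $W'=B+xx^\top$ and $\Delta=\Phi(W')-\Phi(W)$. Let $\ell$ attain the minimum in $\Phi(W)$. From now on, divide $B,W,W'$ by $\ell$ and $x,y,w$ by $\sqrt\ell$. The vector $w$ remains $\beta$-spread, and for every $\ell'\ge1$,
$$\Delta\le\log\ell'+\frac{\operatorname{tr}f(W'/\ell')-\operatorname{tr}f(W)}D.\tag{8}$$
The right derivative at the minimizer is nonnegative, which means $\operatorname{tr}(Wf'(W))\le D$. Since $B\preceq W$, Lemma A.7 applies to $B$.

Let $\Lambda=(D/p)^{1/p}\in[2,e^{20}]$. Then
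$$\operatorname{tr}W^p\le D/p,\qquad\|W\|\le\Lambda,\qquad f(\Lambda)\le3D/p,\qquad f'(\Lambda)\le3D/2.\tag{9}$$
By interlacing, a positive semidefinite rank-one update raises $\operatorname{tr}f$ by at most $f$ of the new top eigenvalue. In particular, $\psi(y)\le3D/p$.

*Two bounds on the increment.* Let $X=\frac pD(\psi(x)-\psi(y))$. Taking $\ell'=1$ in (8) gives $e^{p\Delta}\le e^X$. Taking $\ell'=\max\{1,\|W'\|/\Lambda\}$ and using interlacing gives
$$e^{p\Delta}\le e^3\max\Big\{1,\frac pD\|W'\|^p\Big\}\le e^3\Big(1+\frac pD\psi(x)\Big)\le e^3(4+X).$$
Here we used $\|W'\|^p\le\operatorname{tr}B^p+\psi(x)$. Together these give $e^{p\Delta}\le\chi(X)$, where $\chi(s)=e^s$ for $s\le6$ and $\chi(s)=e^6(s-5)$ for $s\ge6$. Both $\chi$ and $\chi'$ are $e^6$-Lipschitz.

*Taking the expectation.* Write $X=-\alpha+X_1+X_2$, where
$$\alpha=\frac pDG\in[0,3],\qquad X_1=\frac pD\sqrt\tau\,\langle\nabla\psi(y'),w\rangle.$$
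Then $\mathbb EX_1=0$, and $X_2\ge0$ by convexity of $\psi$. Lemma A.7 gives $\mathbb EX_2\le2\eta\alpha+3\eta p\tau/D$.

Let $W_1=B+y'y'^\top\preceq W$, so that $\nabla\psi(y')=2f'(W_1)y'$. The tangent to $s\mapsto\Psi(sQ_y)$ at $s=1-\tau$ shows that $\tau\,y^\top f'(W_1)y\le G$. By (9),
$$\mathbb EX_1^2\le\frac{p^2}{D^2}\cdot\frac\beta D\cdot4\|f'(W_1)\|\cdot\tau\,y^\top f'(W_1)y\le6\beta\alpha.$$
Finally, $e^{-\alpha}\le1-\alpha/4$ on $[0,3]$. Therefore
$$\mathbb E\chi(X)\le e^{-\alpha}+e^6\Big(\frac{\mathbb EX_1^2}2+\mathbb EX_2\Big)\le1-\frac\alpha4+e^6\Big(5\eta\alpha+\frac{3\eta p\tau}D\Big)\le1+\frac{p\tau}D.\qquad\square$$

**Proof of Theorem 2.2.** By rescaling the $v_t$, assume $\gamma=\beta$. Let
$$W_t=V_t^{-1/2}Z_tV_t^{-1}Z_t^\top V_t^{-1/2},\qquad W_t'=V_{t-1}^{-1/2}Z_tV_t^{-1}Z_t^\top V_{t-1}^{-1/2}.$$
By Lemma 2.3, the step from $W_{t-1}$ to $W_t'$ has the form in Lemma 2.4, with $w=V_{t-1}^{-1/2}v_t$ and $\tau=\tau_t$. Moreover, $W_t=TW_t'T^\top$ for the contraction $T=V_t^{-1/2}V_{t-1}^{1/2}$. So no eigenvalue increases from $W_t'$ to $W_t$, and $\Phi(W_t)\le\Phi(W_t')$.

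It follows that $\exp(p\Phi(W_t)-pD_t/D)$ is a supermartingale started at $1$. By Ville's inequality, with probability at least $1-D^{-c}$ we have $\Phi(W_t)\le1+20c$ whenever $D_t\le D$. The minimizing $\ell$ is at most $e^{\Phi(W_t)}$, so (9) gives $\|W_t\|\le e^{21+20c}$. This is the claim, since $\|W_t\|=\|V_t^{-1/2}Z_tV_t^{-1/2}\|^2$. $\square$

## B Missing Proofs from Section 3

**Proof of Lemma 3.2.** Taking traces in Lemma 2.3 gives
$$R_t-R_{t-1}=-\tau_t|y|^2+2\sqrt{\tau_t(1-\tau_t)}\,\langle y,v_t\rangle+\tau_t|v_t|^2.$$
By symmetry, $|v_t|\le1$ and $\cosh s\le e^{s^2/2}$,
$$\mathbb E[e^{(R_t-R_{t-1})/2}\mid\mathcal F_{t-1}]\le\mathbb E[e^{\tau_t|v_t|^2/2}\mid\mathcal F_{t-1}]\le1+\theta\tau_t.$$
So $e^{R_t/2+\theta(D-D_t)}-1$ is a nonnegative supermartingale, and Ville's inequality gives the first bound.

For the second, we restart the process, as in the Hoffmann-Jørgensen inequality. Let $T$ be the first time with $R_T>K$. Since $V_t$ is increasing, $\|Z_TV_t^{-1/2}\|_F\le\sqrt K+1\le2\sqrt K$ for all $t\ge T$. So $R_t>9K$ forces $\|(Z_t-Z_T)V_t^{-1/2}\|_F^2>K$. Given $\mathcal F_T$, this ever happens with probability at most $\pi$, by the first bound applied to the terms after $T$. $\square$

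**Proof of Theorem 3.1.** By increasing $C$, we may assume that $D$ exceeds any given function of $c$. We may also assume that $D_t\le D$ always. Indeed, $D_t$ is $\mathcal F_{t-1}$-measurable, so we can replace all rows by zero from the first violation on.

Put
$$\omega=\zeta\varepsilon\ge C\log D,\qquad L=\log(12\omega^2D^{c+1}),\qquad K=2\zeta D/m+L.$$
Call a time $t$ *good* if:

1. the inequalities in (2) hold at $t$;
2. $\|M_tV_t^{-1/2}\|_F^2\le4D$;
3. every row of $\sqrt\zeta\,M_tV_t^{-1/2}$ has squared norm at most $9K$.

By Lemma 3.2 with $v_t=s_t$ and $\theta=1$, condition 2 ever fails with probability at most $e^{-D}\le D^{-c}/3$.

For condition 3, apply Lemma 3.2 to one coordinate of $\sqrt\zeta\,s_t$, with $\theta=\zeta/m$. Here $\pi\le2\theta De^{-L/2}$. By a union bound over the $m$ rows, condition 3 ever fails with probability at most
$$m\pi^2\le\frac{4\zeta^2D^2}me^{-L}\le4\omega^2De^{-L}=D^{-c}/3.$$

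Now define $v_t=M_{t-1}^\top s_t$ if all times before $t$ are good, and $v_t=0$ otherwise. In the first case, $V_{t-1}^{-1/2}v_t$ is conditionally a sum of $\zeta$ independent symmetric vectors $\xi_j$, one for each block. Its covariance is
$$\Gamma=\frac1mV_{t-1}^{-1/2}M_{t-1}^\top M_{t-1}V_{t-1}^{-1/2}.$$
The three conditions give, in order,
$$\|\Gamma\|\le\frac2m,\qquad\operatorname{tr}\Gamma\le\frac{4D}m,\qquad|\xi_j|^2\le\frac{9K}{\zeta^2}=\frac{18D}{m\zeta}+\frac{9\varepsilon^2L}{\omega^2}.$$
Since $L/\omega^2\le(c+6)/(C\log D)$, this vector is $\gamma$-spread with $\gamma=81c\,\varepsilon^2/C$.

For large $C$, Theorem 2.2 shows that with probability at least $1-D^{-c-1}$, we have $\|V_t^{-1/2}Z_tV_t^{-1/2}\|\le\varepsilon/2$ for all $t$. Suppose this happens and conditions 2 and 3 never fail. If all times before $t$ are good, then (3) holds at $t$ and implies condition 1. By induction, every time is good. $\square$

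### B.1 Adversarially Robust Spectral Approximation

**Proof of Theorem 1.1.** First let $D=d\log\kappa$. Condition on the history up to the choice of the first nonzero row $a$, and set $\lambda=|a|^2/\kappa^2$. All nonzero singular values of all prefixes lie in $[|a|/\kappa,\kappa|a|]$. Hence $D_t\le d\log(1+\kappa^4)\le5D$, and $V_t\preceq2A_t^\top A_t$ on the row space of $A_t$. The sketch $M_t$ vanishes on the kernel of $A_t$. So Theorem 3.1, with $5D$ and $\varepsilon/2$, gives (1) at all times.

Now let $D=dr$. Batch $j$ is chosen before any of its columns is drawn. Factor it as $O_jT_j$, where the $d$ columns of $O_j$ are orthonormal or zero and $|O_jT_jx|=|T_jx|$ for all $x$. Form an auxiliary stream in $\mathbb R^{dr}$ by placing the rows of $O_j$ in the $j$-th group of $d$ coordinates, and sketch it with the same columns $s_t$.

With $\lambda=1$, the auxiliary stream has $V_t\preceq2I$ and $D_t\le dr$. At the end of batch $j$, put $\tilde x=(T_1x,\dots,T_jx,0,\dots,0)$. The auxiliary matrix maps $\tilde x$ to $A_tx$, its sketch maps $\tilde x$ to $M_tx$, and $|\tilde x|=|A_tx|$. So Theorem 3.1 with $\varepsilon/2$ gives (1). $\square$

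### B.2 Adversarially Robust Low-Rank Approximation

**Proof of Theorem 1.3.** Apply Theorem 3.1, with $5D$, accuracy $\varepsilon'=\varepsilon/5$ and exponent $c+1$, to each $\lambda=2^i/k$ with $0\le i\le2\log_2\kappa$. There are at most $5D$ such values, so all the conclusions hold with probability at least $1-D^{-c}$.

At time $t$, choose $\lambda$ with $k\lambda\le\Delta_t\le2k\lambda$. Use concavity of the logarithm for the top $k$ singular values, and $\log(1+s)\le s$ for the others. This gives $D_t\le k\log(1+\kappa^2)+2k\le5D$.

Let $P^*$ be an optimal projection for $A_t$, and let $\bar P$ project onto the sum of the ranges of $P$ and $P^*$. Then $\bar P-P$ and $\bar P-P^*$ are projections of rank at most $k$. Put $E=M_t^\top M_t-A_t^\top A_t$ and $\Delta'=\|A_t-A_tP\|_F^2$. As $P$ is optimal for $M_t$,
$$\Delta'-\Delta_t\le\operatorname{tr}E(P-P^*)=\operatorname{tr}E(\bar P-P^*)-\operatorname{tr}E(\bar P-P)\le\varepsilon'(\Delta_t+\Delta'+2k\lambda).$$
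Hence $\Delta'\le\frac{1+3\varepsilon'}{1-\varepsilon'}\Delta_t\le(1+\varepsilon)\Delta_t$. $\square$

## C Missing Proofs from Section 4

Fix $S$ and put $K=S^\top S-I$. Let $A^{(j)}$ be the input after batch $j$, padded with zeros to $n$ rows, so that $E_j=A^{(j)\top}KA^{(j)}$. We also view $g_j$ and $U_j$ as having $n$ rows, supported on batch $j$. Set $U_0=A^{(0)}\Pi$ and $h_0=0$, and define
$$u_j=A^{(j)}e_1=e_1+\sum_{i=1}^jg_i,\qquad F_j=2^{-j}A^{(j)}\Pi=\sum_{i=0}^j2^{i-j}U_i,\qquad y_j=A^{(j)}(e_2+\Pi\mu_j).$$
Then $h_j=F_j^\top Ku_j/\varepsilon$. The rows of batch $j$ annihilate $e_2+\Pi\mu_{j-1}$, so
$$y_j=y_{j-1}+F_jh_j=e_2+\sum_{i=0}^jU_i\sum_{l=i}^j2^{i-l}h_l.$$

Suppose the batches up to $j$ are regular. The $U_i$ have disjoint supports, so $|u_j|\le2$ and $\|F_j\|\le3$. Young's convolution inequality gives $|y_j|^2\le1+16P_j$. If (1) also holds after batch $j$, then $|x^\top E_jx'|\le\varepsilon|A^{(j)}x|\,|A^{(j)}x'|$ for all $x,x'$. With $X_j=u_j^\top Ky_j/\varepsilon$, this yields
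$$|h_j|\le6,\qquad|X_j|\le2\sqrt{1+16P_j}.\tag{10}$$

**Proof of Lemma 4.1.** The recursions for $u_j$ and $y_j$ give
$$X_j-X_{j-1}=|h_j|^2+\delta_j,\qquad\delta_j=g_j^\top Ky_{j-1}/\varepsilon.$$
Given the earlier batches, $\delta_j$ is symmetric. So with $L=1000$, the process $Y_j=\sum_{i=1}^j\delta_i\mathbf 1\{|\delta_i|\le25L\}$ is a martingale.

Suppose $\mathcal G$ holds and $T\le J$ is the first index with $P_T\ge L^2$. For $j\le T$, (10) gives $P_j\le L^2+36$ and $|X_j|\le12L$. Hence $|\delta_j|\le25L$ and $Y_j=X_j-X_0-P_j$ for these $j$. It follows that $Y_j\le24L$ for all $j\le T$, while $Y_T\le24L-L^2\le-L^2/2$.

Stop $Y$ when it first exceeds $24L$. Then $49L-Y$ is a nonnegative martingale started at $49L$. On the event above it reaches $L^2/2$. By Ville's inequality, this has probability at most $98/L<0.1$. $\square$

**Proof of Lemma 4.2.** Let $S'$ consist of the $n'=bJ$ columns of $S$ used by batches $1,\dots,J$, and put $K'=S'^\top S'-I$. Since $dJ=\Theta(D)$, a small $c_0$ ensures $m\le n'/320$.

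*Case 1: $\|S'\|_F^2\le n'/160$.* Let $g=\sum_jg_j$. On $\mathcal G$, correctness after batch $0$ gives $|Se_1|^2\le1.1$, and correctness after batch $J$ gives $|S(e_1+g)|^2\ge0.9\cdot1.9$. Thus $|Sg|\ge1/4$. But $\mathbb E|Sg|^2\le1/160$, so $\Pr[\mathcal G]\le0.1$.

*Case 2: $\|S'\|_F^2>n'/160$.* As $S'$ has rank at most $m$, the $m$ largest eigenvalues of $K'$ sum to $\|S'\|_F^2-m\ge n'/320$. Hence
$$\|K'\|_F^2\ge\frac{n'^2}{320^2m}.$$

A Gaussian vector $\xi$ with any mean and covariance $\Sigma\ne0$ satisfies
$$\mathbb Ee^{-s|\xi|^2}\le\det(I+2s\Sigma)^{-1/2}\le(1+2s\operatorname{tr}\Sigma)^{-1/2}.$$
Taking $s=150/\operatorname{tr}\Sigma$ gives
$$\Pr\big[|\xi|^2\le\operatorname{tr}\Sigma/300\big]\le0.1.\tag{11}$$

We apply (11) twice. Let $H$ be the sum over $j\ge1$ of the squared norm of $Ku_j$ restricted to the rows of batch $j$. This is the squared norm of a Gaussian vector. Its linear part is the block lower triangle of $K'$, including the diagonal blocks, applied to $(g_1,\dots,g_J)$. By symmetry of $K'$, its covariance has trace at least $\|K'\|_F^2/(2n')$.

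Next condition on the $g_j$. Then $\varepsilon^2P_J=\sum_j|F_j^\top Ku_j|^2$ is the squared norm of an affine function of the independent Gaussian matrices $U_j$. Counting only the contribution of $U_j$ to the $j$-th term, its covariance has trace at least $kH/b$.

So with probability at least $0.8$,
$$\varepsilon^2P_J\ge\frac1{300^2}\cdot\frac kb\cdot\frac{n'}{2\cdot320^2m}=\Omega\Big(\frac{dJ}m\Big).$$
For small $c_0$, this implies $P_J\ge10^6$. $\square$

**Proof of Theorem 1.2.** We first check that the actual adversary is legal. It sends at most $J+1\le r$ batches and at most $d+bJ\le n$ rows. It sends batch $j$ only if that batch is regular and (10) held for all earlier batches. In that case $|\mu_{j-1}|\le6$, and the batch has operator norm at most $16\cdot2^j$. So every prefix has norm at most $2^{J+6}\le\kappa$. The stream starts with $I_d$, so every nonzero singular value of every prefix is at least $1$.

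For large $C_1$, standard Gaussian tail bounds show that each batch is irregular with probability $e^{-\Omega(b)}\le0.1/J$. By Lemmas 4.1 and 4.2, $\Pr[\mathcal G]\le0.3$. So with probability at least $0.6$, all batches are regular and (1) fails after one of them. The actual adversary follows Algorithm 2 up to the first such failure, and wins. This holds for every fixed $S$, and hence for every distribution of $S$. $\square$
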